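# A Short Proof That Greedy Column Swapping Is Optimal for Learning Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scoring the candidate structures of a Gaussian network requires the regression of each variable on each set of other variables. For $m$ variables, Alipourfard and Gao obtain all of these regressions from one QR decomposition by $2^m-m-1$ greedily chosen adjacent column swaps, and show that no shorter sequence suffices. We give a short, self-contained proof of their theorem. Their sequence is the ordinary exclude/include enumeration of subsets, carried out in place, so it visibly reaches every parent set. One count then shows that it is shortest and that none of its swaps is wasted. The greedy property is deduced last, with no need to describe the models that remain unsolved at each step. The same count gives the runtime and the parallel bound.

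## 1 Introduction

A Bayesian network describes a joint distribution by assigning a set of parents to each variable. Score based methods learn such a network by comparing the possible parent sets, and in the Gaussian case each score comes from a linear regression. With $m$ variables there are $m(2^{m-1}-1)$ regressions with a nonempty parent set, so it is important to share work among them.

Alipourfard and Gao [1] do this by keeping one QR decomposition (QRD) of the data and repeatedly swapping two adjacent columns. They always choose the swap that supplies the most new regressions. Their main theorem is that this greedy rule supplies all the regressions in $2^m-m-1$ swaps, the fewest possible.

In this paper we prove that theorem in an unusual order. We establish that the sequence is optimal first, and use optimality to show that it is greedy.

### 1.1 Previous Work

The proof in [1] has four parts. It follows the greedy rule through three phases to obtain a recursion, and solves a recurrence for the length. It then proves a two-way reduction to all-subset regression, and quotes the known optimum for that problem. As [1] notes, a similar recursion for all-subset regression is due to Clarke [2, 3].

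The closest earlier work, and the simplest route to the theorem known to us, is Bluher's study of Gray codes for nested sets [4]. Bluher constructs the mirror image of the same sequence, which produces each non-initial subset exactly once. A separate induction identifies it with a greedy rule [4, Theorem 3.1]. The rule of [1] is the variant called "humble" there.

Both arguments simulate the greedy rule. To do so they must show that the intended sets are still new, and determine exactly which sets have appeared when the recursion restarts. Our proof removes this simulation. We only ever show directly that a set *has* appeared. That every swap produces a new set then follows by pigeonhole.

The ingredients are old. Exclude/include enumeration is a textbook method, and binary trees of submodels were used in regression by Furnival and Wilson [5]. The observation that a swap yields at most one new subset is standard, and is used for the parallel bound in [1, Section 6]. What we contribute is the shorter argument assembled from them.

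### 1.2 Givens Rotations and Retriangularization

Assume that the data matrix has full column rank. Order its columns as $[x_1,\dots,x_m]$ and factor it as $QR$. For $k<j$, the coefficients of the regression of $x_j$ on $x_1,\dots,x_k$ solve the triangular system

$$R_{1:k,\,1:k}\,\beta=R_{1:k,\,j}.$$

Exchanging columns $i$ and $i+1$ of $R$ creates one nonzero entry below the diagonal. It is removed by applying to rows $i$ and $i+1$ the Givens rotation

$$\frac{1}{\sqrt{u^2+v^2}}\begin{pmatrix}u&v\\-v&u\end{pmatrix},\qquad u=r_{i,i+1},\quad v=r_{i+1,i+1},$$

where $u$ and $v$ are read before the exchange. Following [1], we write $\mathrm{GRC}_i$ for the combined operation, and we call it the *swap at index $i$*.

## 2 Problem Definition

Consider three variables. The QRD with ordering $[A,B,C]$ gives the regressions of $B$ and of $C$ on $\{A\}$, and of $C$ on $\{A,B\}$. In the sequence

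$$[A,B,C]\xrightarrow{\mathrm{GRC}_1}[B,A,C]\xrightarrow{\mathrm{GRC}_2}[B,C,A]\xrightarrow{\mathrm{GRC}_1}[C,B,A]\xrightarrow{\mathrm{GRC}_2}[C,A,B],$$

every single variable and every pair stands at the front at some time. All nine models are therefore obtained.

In general, let $V$ be the set of $m$ variables. The *prefixes* of an ordering $[x_1,\dots,x_m]$ are the $m+1$ sets $P_i=\{x_1,\dots,x_i\}$, $0\le i\le m$. As in [1], a QRD *includes* a model when the parent set of the model is one of its prefixes.

Call a set *visited* once it has been a prefix, counting the initial ordering. Call a sequence of swaps *complete* if its QRDs include all models. Since $\emptyset$ and $V$ are always prefixes, this means that every subset of $V$ is visited.

We use one fact about swaps:

> $(\ast)$ The swap at index $i$ replaces $P_i$ by $P_{i-1}\cup\{x_{i+1}\}$ and changes no other prefix. It therefore adds $m-i$ models if that set was unvisited, and none otherwise.

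The problem is to find a shortest complete sequence. The *greedy algorithm* repeatedly makes a swap that adds the most models, until all models are included.

## 3 A Backtracking Algorithm Using Givens Rotations

To list all subsets, one picks an undecided variable, lists the sets that exclude it, and then lists the sets that include it. We do this inside the ordering, which we divide into three consecutive blocks:

$$[\ \text{included}\mid\text{undecided}\mid\text{excluded}\ ].$$

We always decide the last undecided variable. Excluding it costs nothing, because it is already next to the excluded block. To include it, we carry it to the left across the other undecided variables. For four variables the run is as follows.

| Swap indices | Resulting ordering | Sets listed |
|---|---|---|
| none | $[A,B,C,D]$ | $\emptyset,\ A$ |
| 1 | $[B,A,C,D]$ | $B,\ AB$ |
| 2, 1 | $[C,B,A,D]$ | $C,\ BC$ |
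| 2 | $[C,A,B,D]$ | $AC,\ ABC$ |
| 3, 2, 1 | $[D,C,A,B]$ | $D,\ CD$ |
| 2 | $[D,A,C,B]$ | $AD,\ ACD$ |
| 3, 2 | $[D,B,A,C]$ | $BD,\ ABD$ |
| 3 | $[D,B,C,A]$ | $BCD,\ ABCD$ |

Algorithm 1 gives the general procedure. The undecided block occupies positions $a+1,\dots,b$, and the initial call is $\mathrm{Branch}(0,m)$.

**Algorithm 1.** $\mathrm{Branch}(a,b)$

```
if a = b then return                # leaf: everything is decided
Branch(a, b-1)                      # exclude z, the variable in position b
for i = b-1 down to a+1 do GRC_i    # carry z to position a+1
Branch(a+1, b)                      # include z
```

The calls form a complete binary tree of depth $m$, and each internal node decides one variable $z$. A call moves only its own undecided variables. Hence, at any node, the two outer blocks consist of the variables included and excluded on the path from the root.

Let $\Upsilon(m)$ be the sequence of swap indices produced by $\mathrm{Branch}(0,m)$. Adding one to both arguments adds one to every index. So $\Upsilon(1)$ is empty, and the last three lines of the algorithm read

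$$\Upsilon(m)=\Upsilon(m-1):[m-1,\dots,1]:[\,i+1\mid i\in\Upsilon(m-1)\,],$$

where the colon denotes concatenation. This is exactly the sequence of [1, equation (10)].

## 4 Optimality of the Greedy Algorithm

We now prove the main theorem of [1]. The proof uses only $(\ast)$ and the tree of calls.

**Theorem.** *Let $m\ge2$, and start from any ordering. The sequence $\Upsilon(m)$ is complete and has length $2^m-m-1$, and no complete sequence is shorter. Each of its swaps is the unique greedy choice. Thus the greedy algorithm performs $\Upsilon(m)$ and is optimal.*

**Proof.** *The sequence is complete.* Given $S\subseteq V$, descend from the root, including the variable of each node exactly when it lies in $S$. Call this the *path of $S$*. At its leaf the included block is $S$, so $S$ is a prefix.

*The sequence is shortest.* For $d<m$, each of the $2^d$ nodes at depth $d$ makes $m-1-d$ swaps. Hence

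$$|\Upsilon(m)|=\sum_{d=0}^{m-1}2^d(m-1-d)=\sum_{k=1}^{m-1}(2^k-1)=2^m-m-1 .$$

This is also the number of sets that are unvisited at the start. By $(\ast)$, a swap visits at most one of them. So no complete sequence is shorter, and *every swap of $\Upsilon(m)$ visits a new set*.

*The sequence is greedy.* Suppose that a node $v$ is carrying its variable $z$ and is about to swap at index $i$. As just shown, this swap adds $m-i$ models. By $(\ast)$, any larger index would add fewer.

A smaller index would produce a set $S$ lying entirely to the left of $z$. Such a set contains neither $z$ nor any excluded variable. Its path therefore leaves the path to the include-child of $v$, and does so by an exclude branch. That branch has already been finished, so $S$ is visited and the swap would add nothing. Thus $i$ is the unique greedy choice. $\blacksquare$

## 5 Algorithmic Complexity Analysis

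The runtime follows from the same count, taken one index at a time. Of the $\binom mi$ sets of size $i$, one is an initial prefix, and the others can be reached only by swaps at index $i$. Every complete sequence therefore uses index $i$ at least $\binom mi-1$ times. The sequence $\Upsilon(m)$ uses it exactly that often, since each of its swaps visits a new set.

Consequently, $\Upsilon(m)$ minimizes the total cost among complete sequences for *any* nonnegative swap costs that depend only on the index.

In [1], index $i$ is charged $6(m-i+1)$ flops. The indices $i$ and $m-i$ occur equally often, and their mean charge is $3(m+2)$. The total is therefore

$$T(m)=3(m+2)(2^m-m-1)=3m2^m+6\cdot2^m-3m^2-9m-6,$$

which is the value obtained in [1] from a further recurrence.

## 6 Parallelization

The parallel scheme of [1] can also be read from the three blocks. Suppose there are $p=2^k$ processors, with $k<m$, and fix $k$ of the variables. Give each processor a different division of these variables into included and excluded ones. It starts from a QRD with the other $m-k$ variables in the undecided block and runs Algorithm 1.

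Every subset of $V$ is visited by the processor whose division agrees with it. Each processor makes $2^{m-k}-(m-k)-1$ swaps.

Conversely, any $p$ initial QRDs have at most $p(m+1)$ prefixes in total. By $(\ast)$, some processor must make at least $2^{m-k}-m-1$ swaps. The scheme is thus within $k$ swaps per processor of the best possible.

## 7 Conclusion

We proved the theorem of Alipourfard and Gao by reading their sequence as exclude/include enumeration performed in place. The sequence is complete because every subset has a leaf. It is shortest because it has one swap for each initially unvisited set. It is greedy because no swap is wasted and exclude branches come first. The proof needs no auxiliary regression problem, no quoted lower bound, and no inductive simulation of the greedy rule.
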